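# Pairwise Secret Key Agreement in Large Ranging Networks with Colluding Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $m$ mobile users in $\mathbb R^d$, $d\ge2$, whose positions are i.i.d. over time, with a joint density and finite fourth moments. Each user measures its range to every other user at high resolution. Angle measurements are absent, or coarser by a power of the noise level. Each pair wants a key, and the keys must be jointly hidden from any $t$ other curious users, where $1\le t<d$. We determine, to first order in $m$, all allocations of degrees of freedom (DoF) that are achievable with vanishing public DoF per user. They are those in which each user holds at most $m$ DoF, the network holds at most $(d-t)m$, and each pair holds $o(m)$. Unlimited discussion relaxes neither of the first two limits, and the third remains necessary for reaching the full total. The inner bound aligns the public messages of many pairs. When $o(m)$ pairs share the full total, it gives at least twice what forwarding of link keys can give.

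## I. Introduction

Correlated observations can be turned into a secret key by public discussion [1], [2]. Csiszár and Narayan found the capacity for one key in a network with helpers [3]. Much less is known about several keys that must be hidden from the participants themselves. Bounds exist for three terminals [4], [5] and for cellular models [6]. When all links carry independent randomness, keys can be distributed by tree packing and multi-commodity flows [7], [8].

Gungor, Chen and Koksal used the distance between two mobile users as the source [9]. Their key rate grows logarithmically with the measurement precision if the eavesdropper observes only ranges. It stays bounded if she also observes angles with comparable precision. Salimi and Papadimitratos extended this source to three users who want pairwise keys over rate-limited public channels [10]. They left open the case of arbitrarily many users who may collude. That is the problem studied here, in the regime where key rates are unbounded.

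A large network differs from a triangle in two ways. First, its $\binom m2$ distances are strongly dependent. They carry only about $dm$ DoF, and a coalition of $t$ users sees about $tm$ of them. Second, a given pair has only one distance in common. A pair that needs a longer key must rely on other users, and each public message uses up part of the network's secret. The question is how freely the remaining $(d-t)m$ DoF can be moved to the pairs that need them.

We show that moving them is asymptotically free, provided no user is asked to hold more than it observes and no single pair takes a constant fraction of $m$. Together with a converse, this characterizes the DoF region to first order for public channels of vanishing DoF per user. It also characterizes, to first order, the allocations that attain the sum capacity under unlimited discussion. To our knowledge, no such characterization was known for this source.

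The scheme makes one short public message serve many pairs. Its monomial precoders come from the interference alignment of Cadambe and Jafar [11], a technique that has also been used for secrecy in channel models [12]. The new ingredient is geometric. The help that a pair needs depends only on the *direction* of the segment joining it, while its key also depends on the *length*. In a forest of pairs, lengths can be varied with all directions fixed, as in the parallel redrawings of rigidity theory [13]. The public messages can therefore be aligned while the keys remain independent.

Section II gives the model and Section III the main result. Section IV describes the scheme, Section V evaluates it, and Section VI concludes. The main proofs are in the appendices.

## II. Preliminaries

Fix $d\ge2$, $1\le t\le d-1$ and $m\ge d+2$. Put $V=\{1,\dots,m\}$ and
$$\kappa=d-t .$$
In slot $\tau$, user $i$ is at $x_i[\tau]\in\mathbb R^d$. The vectors $(x_1[\tau],\dots,x_m[\tau])$ are i.i.d. over $\tau$, with a joint density and finite fourth moments. Different users need not move independently.

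Let $r_{ij}=|x_i-x_j|$, and let $\phi_{i,jk}\in[0,\pi]$ be the angle at $i$ between $j$ and $k$. In each slot, the observation $X_i$ of user $i$ consists of
$$\tilde r_{ij}=r_{ij}+\sigma N_{ij},\qquad \tilde\phi_{i,jk}=\phi_{i,jk}+\sigma^\beta N_{i,jk}$$
for all other users $j,k$. The noises are standard Gaussian, independent of each other and of the positions. The exponent $\beta\in[0,1)$ is fixed. For $\beta=0$ the angles may be omitted, which gives the range-only model. We put
$$L=(1-\beta)\log(1/\sigma).$$

Let $W_i$ consist of $X_i^n$ and the private randomness of user $i$. The users exchange finitely many finite-valued public messages. Each message is a function of its sender's $W_i$ and of the earlier messages. The transcript is $F$, and $F_i$ is the part sent by user $i$. The two users of a pair $e$ then compute keys $K_e$ and $\hat K_e$ of $\lfloor nR_e\rfloor$ bits. For $T\subseteq V$, let $E_T$ be the set of pairs disjoint from $T$.

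**Definition 1.** Key rates $(R_e)$ are achievable with public rates $(C_i)$ if, for every $\varepsilon>0$ and all large $n$, some protocol satisfies
$$\Pr\{K_e\ne\hat K_e\}<\varepsilon\quad\text{for all }e,\tag{1}$$
$$\sum_{e\in E_T}\lfloor nR_e\rfloor-H(K_{E_T}\mid F,W_T)<\varepsilon\quad\text{for all }|T|\le t,\tag{2}$$
$$H(F_i)\le nC_i\quad\text{for all }i.\tag{3}$$

Condition (2) says that the keys which do not belong to a coalition are jointly uniform and hidden from it. Unlike [10], we allow several rounds. The scheme uses three, and the converse allows any number.

**Definition 2.** A nonnegative vector $D=(D_e)$ is achievable with *loads* $(\gamma_i)$ if, as $\sigma\to0$, there are achievable rates with
$$R_e\ge D_eL-o(L),\qquad C_i\le\gamma_i\log(1/\sigma)+o(L).$$
The DoF region $\mathcal D(\gamma)$ consists of the vectors achievable with all loads at most $\gamma$. The region $\mathcal D(\infty)$ is defined by dropping (3).

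By time sharing and a diagonal argument, the achievable pairs of DoF and load vectors form a closed convex set. We write
$$D(i)=\sum_{j\ne i}D_{ij},\qquad D_\Sigma=\sum_eD_e,\qquad D_{\max}=\max_eD_e .$$
The *fractional arboricity* of $D$ is
$$a(D)=\max_{U\subseteq V,\ |U|\ge2}\ \frac{\sum_{e\subseteq U}D_e}{|U|-1}.$$
Each of these ratios is at most $|U|D_{\max}/2$ and at most $D_\Sigma/(|U|-1)$. Multiplying the two bounds gives
$$a(D)\le\sqrt{D_{\max}D_\Sigma}.\tag{4}$$

## III. Main Result

Fix $d,t,\beta$. For each $m$, take a network as above and a vector $D=D^{(m)}$. Call the sequence *asymptotically achievable* if $(1-o(1))D\in\mathcal D(\infty)$. Call it asymptotically achievable *with vanishing load* if $(1-o(1))D\in\mathcal D(\gamma_m)$ for some $\gamma_m\to0$. The limits are thus taken in the order $n\to\infty$, $\sigma\to0$, $m\to\infty$.

**Theorem 1.** *A sequence is asymptotically achievable with vanishing load if and only if*
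$$\max_iD(i)\le m+o(m),\qquad D_\Sigma\le(d-t)m+o(m),\qquad D_{\max}=o(m).\tag{5}$$
*With an unlimited public channel the first two conditions remain necessary. The third remains necessary whenever $D_\Sigma=(d-t)m+o(m)$.*

This follows from two bounds for finite $m$.

**Theorem 2 (inner bound).** *Suppose $D(i)\le m$ for all $i$ and $D_\Sigma\le\kappa m$. Put*
$$\xi=\frac{a(D)+\sqrt m}{m}.$$
*If $5d\xi<1$, then $(1-5d\xi)D\in\mathcal D(6d^2\xi)$.*

*Proof:* See Appendix C. ∎

**Theorem 3 (outer bound).** *Every $D\in\mathcal D(\infty)$ satisfies*
$$D(i)\le m-1\quad\text{for all }i,\qquad D_\Sigma+\frac\kappa dD_{\max}\le\kappa m+2dt.\tag{6}$$
*If $D\in\mathcal D(\gamma)$, then also $D_{\max}\le1+\gamma m/(1-\beta)$.*

*Proof:* See Appendix D. ∎

*Proof of Theorem 1:* All the necessity statements follow from Theorem 3. If (5) holds, a multiple $(1-o(1))D$ satisfies the two linear constraints of Theorem 2, and $\xi\to0$ by (4). ∎

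**Remark 1.** Consider routing as in [8]. Each pair first extracts a link key from its own range, subject to Definition 1. Keys are then forwarded along paths by one-time pads. Each link key has at most one DoF, and by (6) they have at most $\kappa m+2dt$ in total. A forwarded bit consumes at least two link bits. If only $o(m)$ pairs need keys, routing therefore delivers at most $\kappa m/2+o(m)$ DoF. Theorem 1 permits $\kappa m-o(m)$.

**Remark 2.** For sparse demands the bounds also give the order of the loss. Suppose the support of $D$ is a union of a bounded number of forests, $D(i)\le m$, $D_\Sigma=\kappa m$ and $D_{\max}\ge\sqrt m$. Then $a(D)=O(D_{\max})$. By Theorems 2 and 3, the largest $\lambda$ with $\lambda D\in\mathcal D(\infty)$ satisfies $1-\lambda=\Theta(D_{\max}/m)$ as $m\to\infty$.

**Remark 3.** The restriction $t<d$ is necessary. Appendix D shows that no pair has positive DoF against coalitions of size $d$.

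## IV. Key Sharing over a Forest of Pairs

The basic scheme serves the edges of a forest $\mathcal F$ on $V$, for example a few gateways and their clients. Choose a set $B$ of $d+1$ users not touched by $\mathcal F$. Let $S$ consist of $B$ and the endpoints of the edges. The users outside $S$ are called *helpers*. Any user may belong to the coalition.

**Theorem 4.** *Let $\Delta\ge1$ be an integer. Suppose $\mathcal F$ has maximum degree at most $\Delta$ and at most $\kappa\Delta$ edges, and $m>|S|+t$. Then the edges of $\mathcal F$ can simultaneously obtain*
$$\frac{m-|S|-t}{\Delta+d}$$
*DoF each. The load is at most $|S|$ at a member of $B$, at most $d/(\Delta+d)$ at a helper, and zero elsewhere.*

*Proof:* See Appendix B. ∎

We describe the scheme here without noise. Order $B$ as $b_0,\dots,b_d$. The *frame of $B$* is the orthonormal coordinate system in which $x_{b_0}=0$ and each $x_{b_j}$ has a positive $j$th coordinate and zero later coordinates. Positions are expressed in this frame in every slot.

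Orient each edge $e=(i,j)$, write $i=i(e)$, and put
$$x_j-x_i=\ell_es_e,\qquad s_e=(1,s_{e,2},\dots,s_{e,d}).$$
We call $\ell_e$ the *length variable* of $e$, and $s_{e,2},\dots,s_{e,d}$ its *slopes*. Let $\mathcal U_\nu$ be the space of polynomials of degree at most $\nu$ in the slopes of all edges. Its dimension $u_\nu$ satisfies $u_\nu/u_{\nu+1}\to1$. We use blocks of
$$n_1=(\Delta+d)u_{\nu+1}+d$$
slots, and write $P[\tau]$ for the value of $P$ in slot $\tau$.

**Localization phase.** For every slot, the members of $B$ announce their ranges to the other members of $S$. Everyone can now compute the positions of $S$. Each helper $k$ also computes $x_k$ from its own ranges to $B$.

**Alignment phase.** For every monomial $P\in\mathcal U_{\nu+1}$, each helper $k$ announces
$$M_k(P)=\sum_{\tau=1}^{n_1}P[\tau]\,x_k[\tau]\in\mathbb R^d.\tag{7}$$

**Key generation phase.** For $e=(i,j)$, every helper $k$ and every monomial $P\in\mathcal U_\nu$, user $i$ computes
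$$G_{e,k}(P)=\sum_{\tau=1}^{n_1}P[\tau]\,\frac{r_{ik}[\tau]^2-|x_i[\tau]|^2}{2\ell_e[\tau]}.\tag{8}$$
In each slot,
$$(r_{ik}^2-|x_i|^2)-(r_{jk}^2-|x_j|^2)=2\ell_e\langle s_e,x_k\rangle .$$
User $j$ therefore obtains the same number as
$$G_{e,k}(P)=\sum_{\tau=1}^{n_1} P[\tau]\,\frac{r_{jk}[\tau]^2-|x_j[\tau]|^2}{2\ell_e[\tau]}+\sum_{a=1}^d\big(M_k(Ps_{e,a})\big)_a.\tag{9}$$
The vector $G_e$ of all these numbers is the raw key of $e$. Raw keys from many blocks are then reconciled and hashed.

A helper announces about $du_\nu$ numbers, and from them *every* edge obtains $u_\nu$ common numbers. The main work is to show that these numbers are independent of each other, of the announcements, and of the ranges seen by a coalition.

## V. Numerical Results

Take the geometry and adversary of [10], namely $d=2$ and $t=1$. Let $h$ disjoint pairs request equal rates. The table shows bounds on $D_\Sigma/m$ as $m\to\infty$. The inner bound is Theorem 4 with $\Delta=h$, and the outer bound is (6).

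| $h$ | 2 | 4 | 8 | 18 | 98 |
|---|---|---|---|---|---|
| Routing (Remark 1), at most | 0.500 | 0.500 | 0.500 | 0.500 | 0.500 |
| Inner bound $h/(h+2)$ | 0.500 | 0.667 | 0.800 | 0.900 | 0.980 |
| Outer bound $2h/(2h+1)$ | 0.800 | 0.889 | 0.941 | 0.973 | 0.995 |

These are limiting values. As with other asymptotic alignment schemes, the blocks are very long, and we make no claim at a fixed noise level.

## VI. Conclusion

For complete ranging networks with i.i.d. mobility, we characterized the pairwise key DoF region to first order in the number of users when the public load vanishes. The result holds in every dimension $d\ge2$ and for every coalition size $1\le t<d$. With unlimited discussion, the first-order region remains open only where some pair takes a constant fraction of $m$. Such allocations stay below the sum capacity by (6). Incomplete ranging graphs and the case $\beta=1$ of equally precise angles are not covered.

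## Appendix A

### Entropy estimates

Consider a fixed number of slots. Let $\Theta$ list the free position coordinates of these slots in the frame of some set $B$. There are $dm-\binom{d+1}2$ coordinates per slot. The vector $\Theta$ has a density and determines all true ranges and angles. Given $\Theta$, the observations of different users are independent.

For $\sigma\le\delta\le1$, let $[y]_\delta$ round each coordinate of $y$ to the nearest multiple of $\delta$, except that coordinates of modulus above $1/\sigma$ become $0$. A rounded coordinate takes $O(\sigma^{-2})$ values. Put
$$[y]=[y]_\sigma,\qquad Z=[\Theta]_{\sigma^\beta},\qquad Q_U=[r_U],$$
where $r_U$ lists the true ranges with an endpoint in $U$. An error is $O_P(\delta)$ if its ratio to $\delta$ is bounded in probability as $\sigma\to0$.

**Lemma 1.** *Let $Y$ be a vector of fixed length rounded with step $\delta$. If $Y$ can be estimated from $Y'$ with error $O_P(\delta)$, then $H(Y\mid Y')=o(L)$.*

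*Proof:* Given $\varepsilon$, there is a $C$ such that, for small $\sigma$ and with probability at least $1-\varepsilon$, $Y$ lies in a list of $C$ values determined by $Y'$. Hence $H(Y\mid Y')\le1+\log C+\varepsilon\,O(L)$. ∎

**Lemma 2.** *Let $g$ be real-analytic on an open set that contains $\Theta$ almost surely, and let $g'$ be its Jacobian. Then*
$$H([g(\Theta)]\mid Z)=L\,\mathbb E\operatorname{rank}g'(\Theta)+o(L).$$

*Proof:* The rank is locally constant outside a null set. Choose finitely many disjoint compact sets of total probability at least $1-\varepsilon$, each inside a chart of the constant rank theorem. Revealing which set, if any, contains $\Theta$ changes the entropy by a constant. The remaining event contributes $\varepsilon\,O(L)$.

Condition on one set, where the rank is $\rho$, and let $p=\dim\Theta$. By Lemma 1 we may replace $\Theta$ by chart coordinates $(\Theta',\Theta'')\in\mathbb R^\rho\times\mathbb R^{p-\rho}$, also in the definition of $Z$, and replace $g$ by $\Theta'$. Counting cells gives
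$$H([\Theta']\mid Z)\le\rho L+O(1),\qquad H([\Theta'']\mid Z)\le(p-\rho)L+O(1).$$
A bounded random vector in $\mathbb R^p$ with a density has rounded entropy $(p+o(1))\log(1/\sigma)$ [14]. Also $H(Z)\le p\beta\log(1/\sigma)+O(1)$. So the two conditional entropies sum to at least $pL-o(L)$, and both bounds are tight up to $o(L)$. Let $\varepsilon\to0$. ∎

**Lemma 3.** *For nonempty $U\subseteq V$,*
$$H(Q_U,Z\mid X_U)=o(L),\qquad I(X_U;\Theta\mid Q_U,Z)=o(L).$$

*Proof:* The observations give $r_U$ with error $O_P(\sigma)$. By the law of cosines, one user's ranges and angles give all ranges, and hence $\Theta$, with error $O_P(\sigma^\beta)$. For $\beta=0$ the estimate $0$ suffices. Lemma 1 gives the first claim.

Let $\Phi$ be the true angles at $U$, rounded with step $\sigma^\beta$. Lemma 1 gives $H(\Phi\mid Z)=o(L)$. Next,
$$I(X_U;\Theta\mid Q_U,Z,\Phi)\le h\big(X_U-(Q_U,\Phi)\big)-h(X_U\mid\Theta),$$
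where $h$ is differential entropy. Each coordinate of $X_U-(Q_U,\Phi)$ has mean square at most a constant times its noise variance. For ranges this uses $\mathbb E(r-[r])^2\le\sigma^2(1+\mathbb Er^4)$. By the Gaussian maximum entropy bound, the right side is $O(1)$. ∎

## Appendix B

### Proof of Theorem 4

We first prove that the noiseless raw keys have independent differentials. We then pass to noisy observations and extract the keys.

**1) An interpolation lemma.** Let $\mathcal W$ be a finite-dimensional real vector space of rational maps $\mathbb R^p\to\mathbb R^q$. The space of values $\mathcal W(\omega)=\{w(\omega):w\in\mathcal W\}$ has the same dimension for almost every $\omega$. Call this dimension $\operatorname{rk}\mathcal W$. The hypothesis below is analogous to semistability of a vector bundle.

**Lemma 4.** *Let $\mathcal V$ be such a space and $n_0$ a positive integer. Suppose $\dim\mathcal W\le n_0\operatorname{rk}\mathcal W$ for every subspace $\mathcal W\subseteq\mathcal V$. Then, for almost every choice of $n_0+q$ points, no nonzero element of $\mathcal V$ vanishes at all of them.*

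*Proof:* Let $\mathcal V_J$ be the subspace vanishing on a tuple $J$ of points. For almost every $j$-tuple its dimension has the same value $k_j$. Put $\rho_j=k_j-k_{j+1}$. Then $\rho_j=\dim\mathcal V_J(\omega)$ for almost every $(J,\omega)$. It follows that $q\ge\rho_0\ge\rho_1\ge\cdots$, and that $\rho_j\ge1$ whenever $k_j\ge1$.

Suppose $k_{n_0+q}\ge1$. The $q+1$ numbers $\rho_{n_0},\dots,\rho_{n_0+q}$ lie in $\{1,\dots,q\}$. Hence $\rho_j=\rho_{j+1}=\rho\ge1$ for some $j\ge n_0$.

Take a generic tuple $J=(\omega_0,\dots,\omega_j)$. Let $J_a$ be $J$ without $\omega_a$, and put $\mathcal W=\sum_a\mathcal V_{J_a}$. For almost every $\omega$, we have $\mathcal V_J(\omega)\subseteq\mathcal V_{J_a}(\omega)$, and both spaces have dimension $\rho$. They are equal for every $a$, so $\operatorname{rk}\mathcal W=\rho$.

On the other hand, $\mathcal V_{J_a}$ has a $\rho$-dimensional space of values at $\omega_a$ and vanishes at the other points of $J$. Evaluation on $J$ therefore gives $\dim\mathcal W\ge(j+1)\rho>n_0\rho$, a contradiction. ∎

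**2) The gradients at one helper.** Fix $T$ with $|T|\le t$ and a helper $k\notin T$. Let $\mathcal F_T$ be the set of forest edges disjoint from $T$, and put $q=d-|T|\ge\kappa$. Let $\mathcal C$ be the space of coefficient vectors
$$c=\big((P_e)_{e\in\mathcal F_T},\mathbf P\big),\qquad P_e\in\mathcal U_\nu,\quad \mathbf P\in\mathcal U_{\nu+1}^d .$$
Each $c$ defines a rational function of the positions in one slot,
$$v_c=\sum_{e\in\mathcal F_T}\frac{P_e}{\ell_e}\,(x_k-x_{i(e)})+\mathbf P .$$
By (7) and (8), $v_c[\tau]$ is the gradient with respect to $x_k[\tau]$ of the corresponding linear combination of the $G_{e,k}(P)$ and the coordinates of the $M_k(P)$.

Choose a $q\times d$ matrix $\Pi$ of rational functions whose kernel, at generic positions, is $\operatorname{span}\{x_k-x_l:l\in T\}$. This is the span of the gradients of the coalition's ranges to $k$. Put $\mathcal V=\{\Pi v_c:c\in\mathcal C\}$.

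**Lemma 5.** *Let $e_1,\dots,e_\rho\in\mathcal F_T$ be pairwise disjoint, with $\rho\le q$. Let $c_1,\dots,c_\rho\in\mathcal C$ satisfy $P_{e_a}(c_a)\ne0$, and $P_{e_b}(c_a)=0$ for $b<a$. Then $\Pi v_{c_1},\dots,\Pi v_{c_\rho}$ are linearly independent at almost every configuration.*

*Proof:* Since $\mathcal F$ is a forest disjoint from $B$, we can parametrize the positions of its vertices by one root position per tree, the length variables and the slopes. These parameters are independent, the change of variables is birational, and all positions are polynomials in the new variables. Consider
$$\Omega=\ell_{e_1}\cdots\ell_{e_\rho}\;v_{c_1}\wedge\dots\wedge v_{c_\rho}\wedge\bigwedge_{l\in T}(x_k-x_l).$$
It suffices to show that $\Omega$ is not identically zero.

Put $w_b=x_k-x_{i(e_b)}$. In every $v_{c_a}$, the factor $1/\ell_{e_b}$ multiplies the same vector $w_b$. It therefore occurs at most once in any nonzero term of the expansion. So $\Omega$ extends to $\ell_{e_1}=\dots=\ell_{e_\rho}=0$, with the other length variables nonzero. There it equals
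$$\det\big(P_{e_b}(c_a)\big)_{a,b}\;\,w_1\wedge\dots\wedge w_\rho\wedge\bigwedge_{l\in T}(x_k-x_l).$$
The matrix is triangular, so its determinant is a nonzero polynomial in the slopes.

Setting $\ell_{e_b}=0$ merges the two endpoints of $e_b$. The edges $e_b$ are disjoint from each other, from $T$ and from $k$. Hence $k$, the $i(e_b)$ and the members of $T$ remain $1+\rho+|T|\le d+1$ distinct vertices after merging. Those in $B$ are affinely independent, and the others can be placed generically. The wedge product is thus a nonzero polynomial as well. ∎

The case $\rho=1$ gives
$$\Pi v_c\equiv0\ \Longrightarrow\ P_e(c)=0\ \text{ for all }e\in\mathcal F_T.\tag{10}$$

**Lemma 6.** *Every subspace $\mathcal W\subseteq\mathcal V$ satisfies $\dim\mathcal W\le(\Delta+d)u_{\nu+1}\operatorname{rk}\mathcal W$.*

*Proof:* Write $u=u_{\nu+1}$ and $\rho=\operatorname{rk}\mathcal W$. If $\rho=0$, then $\mathcal W=0$. If $\rho=q$, then
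$$\dim\mathcal W\le\dim\mathcal C\le(\kappa\Delta+d)u\le q(\Delta+d)u .$$

Suppose $1\le\rho<q$, and let $\mathcal C_0\subseteq\mathcal C$ be the preimage of $\mathcal W$. Given $\mathcal C_{a-1}$, let $A_a$ be the set of edges $e$ for which $P_e$ does not vanish on all of $\mathcal C_{a-1}$. Stop if $A_a$ is empty.

Otherwise $A_a$ is a nonempty forest. Choose an edge $e_a$ at one of its leaves, and choose $c_a\in\mathcal C_{a-1}$ with $P_{e_a}(c_a)\ne0$. Let $\mathcal C_a\subseteq\mathcal C_{a-1}$ be the subspace on which $P_e=0$ for all $e\in A_a$ that meet $e_a$, including $e_a$. All these edges contain the other endpoint of $e_a$, so there are at most $\Delta$ of them. Each step therefore lowers the dimension by at most $\Delta u$.

The chosen edges are pairwise disjoint, and the $c_a$ have the triangular form of Lemma 5. If there were $\rho+1\le q$ steps, that lemma would give $\operatorname{rk}\mathcal W>\rho$. So there are at most $\rho$ steps. In the final subspace all $P_e$ vanish, and its dimension is at most $du$. Hence
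$$\dim\mathcal W\le\dim\mathcal C_0\le(\rho\Delta+d)u\le\rho(\Delta+d)u.\qquad∎$$

**3) Rank of the raw keys.** Let $M$ collect the noiseless announcements of the first two phases of a block. We claim that, almost surely, for every $A\subseteq\mathcal F_T$,
$$\operatorname{rank}(G_A,M,r_T)'-\operatorname{rank}(M,r_T)'\ \ge\ |A|\,u_\nu\,(m-|S|-t).\tag{11}$$

Take a linear relation among the differentials of $M$, of $r_T$, and of the $G_{e,k}(P)$ with $e\in\mathcal F_T$ and $k\notin S\cup T$. Restrict it to the variables $x_k[1],\dots,x_k[n_1]$ of one such helper. Only $G_{e,k}$, $M_k$ and the ranges from $T$ to $k$ depend on these variables. The restriction thus says that $\Pi v_c[\tau]=0$ in all $n_1$ slots, where $c$ collects the coefficients belonging to helper $k$.

The slots are independent and have densities. By Lemmas 4 and 6, almost surely this forces $\Pi v_c\equiv0$. By (10), all coefficients of the $G_{e,k}(P)$ vanish. There are at least $m-|S|-t$ such helpers, which proves (11).

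**4) Noisy observations.** The users apply the same formulas to their noisy ranges and to the announcements received. They round every announcement and raw key by $[\,\cdot\,]$, and output $0$ where a formula is undefined. Call the resulting announcements $\hat M$. Call the two versions of the raw key $\hat G_e$ and $\check G_e$, obtained from (8) and (9) respectively.

The formulas consist of a Cholesky factorization for the frame, linear trilateration, and rational operations. Almost surely they are analytic near their noiseless inputs. So all errors are $O_P(\sigma)$, and Lemma 1 gives
$$H(\hat G_e\mid\check G_e)=o(L).\tag{12}$$

We grant the coalition
$$Y_T=\big(X_T,\hat M,(\hat G_e)_{e\in\mathcal F\setminus\mathcal F_T}\big).$$
By (12), the last component has entropy $o(L)$ given the first two. For $A\subseteq\mathcal F_T$,
$$
\begin{aligned}
H(\hat G_A\mid Y_T)&\overset{(a)}\ge H([G_A]\mid[M],X_T)-o(L)\\
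&\overset{(b)}\ge H([G_A]\mid[M],Q_T,Z)-I(X_T;\Theta\mid Q_T,Z)-o(L)\\
&\overset{(c)}\ge|A|\,u_\nu(m-|S|-t)L-o(L).
\end{aligned}\tag{13}
$$
Here (a) follows from Lemma 1. Step (b) holds because $[G_A]$ and $[M]$ are functions of $\Theta$. Step (c) follows from Lemmas 2 and 3 and (11).

**5) Reconciliation and hashing.** By (13), we can choose $b=u_\nu(m-|S|-t)L-o(L)$ such that
$$|A|\,b\le H(\hat G_A\mid Y_T)-2$$
for all $|T|\le t$ and all nonempty $A\subseteq\mathcal F_T$. Fix a small $\sigma$ and take $N$ independent blocks. For each edge, assign to every value of $\hat G_e^N$ an independent uniform label of $\lfloor Nb\rfloor$ bits.

User $i(e)$ announces the first $\lceil N(H(\hat G_e\mid\check G_e)+1)\rceil$ bits of the label. The remaining bits form the key. By Slepian–Wolf binning [15], the other endpoint recovers $\hat G_e^N$ with error probability tending to zero.

Secrecy follows from the random binning argument of [16]. We include it because $Y_T$ is continuous. Put $\Lambda=2^{\lfloor Nb\rfloor}$ and $f=|\mathcal F_T|$. Given $Y_T^N=y$, discard the tuples $g=(g_e)_{e\in\mathcal F_T}$ for which
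$$p(g_A\mid y)>2^{-N(H(\hat G_A\mid Y_T)-1)}$$
for some nonempty $A$. A Chernoff bound for the nonnegative variables $-\log p(\hat G_A\mid Y_T)$ shows that the discarded probability, averaged over $y$, is exponentially small.

Two tuples that agree exactly on $A$ both receive a given label vector with probability $\Lambda^{|A|-2f}$. For $A=\emptyset$ the two events are independent. So the retained mass of each label vector has variance at most
$$\Lambda^{-2f}\sum_{A\ne\emptyset}\Lambda^{|A|}\,2^{-N(H(\hat G_A\mid Y_T)-1)}\le\Lambda^{-2f}\,2^{f-N}.$$
By Cauchy–Schwarz, the labels of $\mathcal F_T$ are exponentially close, in expected total variation, to uniform and independent of $Y_T^N$.

By Markov's inequality, one labeling is reliable and has this property for all $T$. The labels have $O(N)$ bits, so continuity of entropy shows that their entropy deficit given $Y_T^N$ tends to zero. The coalition's view is a function of $Y_T^N$ and the announced label bits of $\mathcal F_T$. This proves (2).

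By (12), each key has $u_\nu(m-|S|-t)/n_1$ DoF. Each number announced in the first two phases is bounded in probability, so its entropy is at most $\log(1/\sigma)+o(L)$. The load is therefore at most $|S|$ in $B$ and at most $du_{\nu+1}/n_1\le d/(\Delta+d)$ at a helper. Reconciliation adds no load. Letting $\nu\to\infty$ completes the proof. ∎

## Appendix C

### Proof of Theorem 2

We time-share between forests. The next lemma applies the iterated rounding method for degree-bounded trees and matroids [17], [18].

**Lemma 7.** *Let $h,\Delta_0$ be positive integers. Let $z\ge0$ be a weight on the pairs such that*
$$\sum_{e\subseteq U}z_e\le|U|-1\ \ (U\ne\emptyset),\qquad\sum_ez_e\le h,\qquad z(i)\le\Delta_0\ \ (i\in V).$$
*Then $z$ is a convex combination of indicator vectors of forests with at most $h$ edges and maximum degree at most $\Delta_0+4$.*

*Proof:* The forests with at most $h$ edges form a matroid. Let $\mathcal P$ be its independence polytope, defined by nonnegativity and the rank inequalities. Then $z\in\mathcal P$.

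Call a user *crowded* if more than $\Delta_0+4$ pairs at it have positive weight. We prove the conclusion for every $z\in\mathcal P$ with $z(i)\le\Delta_0$ at all crowded users. We use induction on the number $\varphi$ of fractional coordinates. If $\varphi=0$, no user can be crowded, and we are done.

Let $\varphi>0$. A crowded user meets at least five fractional pairs, so there are at most $2\varphi/5$ crowded users. Consider the polytope of all $z'\in\mathcal P$ that agree with $z$ on its integer coordinates and satisfy $z'(i)\le\Delta_0$ at the users crowded for $z$. It contains $z$, and all its points satisfy the condition on crowded users. It suffices to show that each vertex has fewer than $\varphi$ fractional coordinates.

Suppose some vertex has $\varphi$. Its tight constraints must then have rank $\varphi$ on these coordinates. By submodularity, the sets with a tight rank inequality are closed under union and intersection. Their indicator vectors are therefore spanned by those of a maximal chain.

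The difference of two consecutive sets in the chain has integer weight. So it contains either no fractional coordinate or at least two, and the chain contributes rank at most $\varphi/2$. The degree constraints contribute at most $2\varphi/5$. The total is less than $\varphi$, a contradiction. ∎

Now put
$$\Delta_0=\lfloor1/\xi\rfloor,\qquad h=\kappa\Delta_0,\qquad z=\Delta_0D/m .$$
Then $5d\le\Delta_0\le\sqrt m\le\xi m$ and $\Delta_0\,a(D)\le m$. Hence Lemma 7 applies. For each forest of the decomposition,
$$|S|+t\le2h+d+1+t\le2d\Delta_0\le2d\xi m<2m/5 .$$

Apply Theorem 4 to each forest with $\Delta=\Delta_0+4$. Share time equally among all choices of $B$ from the users that the forest does not touch. Pair $e$ is served for a fraction $z_e$ of the time, so its DoF is at least
$$\frac{\Delta_0D_e}{m}\cdot\frac{m-2d\xi m}{\Delta_0+d+4}\ \ge\ \big(1-(d+4)\xi\big)(1-2d\xi)D_e\ \ge\ (1-5d\xi)D_e .$$
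Each user lies in $B$ for at most a fraction $5(d+1)/(3m)$ of the time. Its load is thus at most
$$\frac{5(d+1)}{3m}\cdot2d\xi m+\frac{d}{\Delta+d}\le5d^2\xi+d\xi\le6d^2\xi.\qquad∎$$

## Appendix D

### Proof of Theorem 3

Here $\Theta$, $Z$ and $Q_U$ denote sequences over $n$ slots. We write $a\lesssim b$ if $a\le b+n(o(L)+\varepsilon')$. The term $o(L)$ does not depend on the protocol, and $\varepsilon'\to0$ as $\varepsilon\to0$ and $n\to\infty$ at fixed $\sigma$.

**Entropies of the ranges.** We use the usual rank count of rigidity theory [13]. Let $|U|=s\le d$, and list the users with $U$ first. Among the ranges in $r_U$, each user has at most $d$ to earlier users. Their gradients with respect to its position are generically independent. So the Jacobian of $r_U$ has rank
$$\rho_s=sm-\binom{s+1}2 .$$
The number $\rho_d$ is the dimension of $\Theta$ in one slot, so $r_V$ also has rank $\rho_d$. Lemma 2, applied slot by slot, gives
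$$H(Q_U\mid Z)=n\big(\rho_{\min(|U|,d)}L+o(L)\big).\tag{14}$$

**Consequence of agreement.** A message sent by user $i$ is a function of $W_i$ and the past. Any other message is a function of $W_{V\setminus i}$ and the past. Hence conditioning on a new message cannot increase the conditional mutual information between these two variables [1], [2]. For either endpoint $i$ of $e$, Fano's inequality and Lemma 3 give
$$
\begin{aligned}
H(K_e\mid F,Q_i,Z)&\lesssim I(W_i;W_{V\setminus i}\mid F,Q_i,Z)\\
&\le I(W_i;W_{V\setminus i}\mid Q_i,Z)\le I(W_i;\Theta\mid Q_i,Z)\lesssim0 .
\end{aligned}\tag{15}
$$

**Consequence of secrecy.** Let $1\le|T|\le t$ and $A\subseteq E_T$. By (2) and Lemma 3,
$$n\sum_{e\in A}R_e\lesssim H(K_A\mid F,W_T)\lesssim H(K_A\mid F,Q_T,Z).\tag{16}$$

**The bound for one user.** Take $T=\{l\}$ with $l\ne i$. By (14)–(16),
$$n\sum_{j\ne i,l}R_{ij}\lesssim H(Q_i\mid Q_l,Z)\lesssim n(m-2)L .$$
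Summing over $l$ gives $D(i)\le m-1$. In the same way,
$$\sum_{e\in E_{\{l\}}}D_e\le\rho_d-\rho_1\le(d-1)(m-2).$$
Summing this over $l$ gives the preliminary bound
$$D_\Sigma\le(d-1)m.\tag{17}$$

**The bound for one pair.** Put $J=I(F;Q_V\mid Z)$. By (14)–(16) and $2\rho_1-\rho_2=1$,
$$nR_{ij}\lesssim H(K_{ij}\mid F,Z)\lesssim I(Q_i;Q_j\mid F,Z)\le I(Q_i;Q_j\mid Z)+J\lesssim nL+J.\tag{18}$$
Since $J\le n\sum_iC_i$, we obtain $D_{\max}\le1+\gamma m/(1-\beta)$ on $\mathcal D(\gamma)$.

**The bound for the network.** Let $|U|=d$. By (14), $H(Q_V\mid Q_U,Z)\lesssim0$. By Han's inequality [19], the average of $H(Q_T\mid F,Z)$ over the $t$-subsets $T\subset U$ is at least $(t/d)H(Q_U\mid F,Z)$. Average also over $U$, so that $T$ is a uniform $t$-subset of $V$. For any pair $ij$,
$$
\begin{aligned}
\mathbb E_T\,n\sum_{e\in E_T}R_e
&\overset{(a)}\lesssim H(Q_V\mid F,Z)-\mathbb E_TH(Q_T\mid F,Z)\\
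&\lesssim\frac\kappa dH(Q_V\mid F,Z)
\overset{(b)}\lesssim\frac\kappa d(n\rho_dL-J)
\overset{(c)}\lesssim\frac{\kappa n}d\big((\rho_d+1)L-R_{ij}\big).
\end{aligned}
$$
Step (a) uses (15) and (16), step (b) uses (14), and step (c) uses (18).

A given pair avoids $T$ with probability at least $1-2t/m$, and $\rho_d+1\le dm$. Therefore
$$\Big(1-\frac{2t}m\Big)D_\Sigma+\frac\kappa dD_{\max}\le\kappa m .$$
Together with (17), this gives (6).

Finally, suppose coalitions of size $d$ are allowed. For a pair $e$, take such a coalition $T$ disjoint from $e$. Then (14)–(16) give $nR_e\lesssim H(Q_V\mid Q_T,Z)\lesssim0$, which proves Remark 3. ∎

## References

[1] R. Ahlswede and I. Csiszár, "Common randomness in information theory and cryptography, Part I: Secret sharing," *IEEE Trans. Inf. Theory*, 1993.

[2] U. Maurer, "Secret key agreement by public discussion from common information," *IEEE Trans. Inf. Theory*, 1993.

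[3] I. Csiszár and P. Narayan, "Secrecy capacities for multiple terminals," *IEEE Trans. Inf. Theory*, 2004.

[4] C. Ye and P. Narayan, "The private key capacity region for three terminals," arXiv:cs/0511051.

[5] S. Salimi, M. Skoglund, M. Salmasizadeh and M. R. Aref, "Pairwise secret key agreement using the source common randomness," *Proc. ISWCS*, 2012.

[6] L. Zhou, "Multiple private key generation for continuous memoryless sources with a helper," arXiv:2009.02852.

[7] S. Nitinawarat, C. Ye, A. Barg, P. Narayan and A. Reznik, "Secret key generation for a pairwise independent network model," *IEEE Trans. Inf. Theory*, 2010.

[8] L. Lai and S.-W. Ho, "Key generation algorithms for pairwise independent networks based on graphical models," *IEEE Trans. Inf. Theory*, 2015.

[9] O. Gungor, F. Chen and C. E. Koksal, "Secret key generation via localization and mobility," arXiv:1112.2793.

[10] S. Salimi and P. Papadimitratos, "Pairwise secret key agreement based on location-derived common randomness," arXiv:1512.08652.

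[11] V. R. Cadambe and S. A. Jafar, "Interference alignment and spatial degrees of freedom for the K user interference channel," arXiv:0707.0323.

[12] J. Xie and S. Ulukus, "Secure degrees of freedom of multi-user networks: One-time-pads in the air via alignment," arXiv:1507.02266.

[13] W. Whiteley, "Some matroids from discrete applied geometry," in *Matroid Theory*, Contemp. Math. 197, 1996.

[14] A. Rényi, "On the dimension and entropy of probability distributions," *Acta Math. Acad. Sci. Hungar.*, 1959.

[15] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, 1973.

[16] M. H. Yassaee, M. R. Aref and A. Gohari, "Achievability proof via output statistics of random binning," *IEEE Trans. Inf. Theory*, 2014.

[17] M. Singh and L. C. Lau, "Approximating minimum bounded degree spanning trees to within one of optimal," *J. ACM*, 2015.

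[18] T. Király, L. C. Lau and M. Singh, "Degree bounded matroids and submodular flows," *Combinatorica*, 2012.

[19] T. S. Han, "Nonnegative entropy measures of multivariate symmetric correlations," *Information and Control*, 1978.
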